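# A Short Proof of the Efficient Frontier Theorem for Milestone-driven Start-ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** An entrepreneur steers a diffusion between a failure boundary and a milestone by switching among finitely many costly activities. Wang (2026) proved that an optimal policy runs through consecutive controls on one of two efficient frontiers. We give a simpler proof of this theorem. **Methodology/results:** The slope of the value function solves a scalar autonomous differential equation. We take the one solution that passes through the *mean slope*, which is the reward divided by the distance between the boundaries. We then slide a window along it until its integral equals the reward. This single construction replaces two families of piecewise trial functions, treats both frontiers together, and covers the borderline case between them. **Managerial implications:** One activity used by the optimal policy can be identified from the mean slope alone, before any switching threshold is computed.

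## 1. Introduction

A start-up financed in stages must reach a target before its prospects fall too far. The activities open to it differ in expected progress, risk and cost. Wang (2026) models this choice as a diffusion control problem with any finite number of controls, and Theorem 1 of that paper describes the optimal policy. The question we address is how little is needed to prove that description.

**Main Results.** We prove the whole theorem. This includes the existence of an optimal interval policy, the frontier from which its controls come, their consecutive order, the monotonicity of effective drift and cost-effectiveness, and the smoothness of the value function. Optimality holds among all non-anticipating policies. The complete proof is Appendix A.

**Technical Contributions.** In each of two regimes, the original proof glues exponential functions into a family of trial value functions indexed by the unknown initial slope. It shows that the family is smooth and ordered, computes its limits, and selects the member that meets the upper boundary condition.

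We never search for the initial slope. A function that rises by $R$ over an interval of length $\ell$ has slope $R/\ell$ somewhere, so we solve the equation for the slope once, starting from this known value. The solution is monotone. Its integrals over the windows of length $\ell$ just before and just after the starting point therefore lie on opposite sides of $R$, and some window in between has integral exactly $R$. That window gives the value function, and the same monotonicity gives the order of the controls.

**Free Lower Boundary Variation.** Starting the same equation from slope zero solves the problem in which the entrepreneur chooses when to quit.

**Organization of the Paper.** §2 credits earlier work. §3 and §4 fix the model and notation. §5 states the theorem, and §6 gives the free boundary extension. §7 compares the two proofs and §8 concludes. Proofs are in the Electronic Companion.

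## 2. Related Literature

The model, the frontiers and the theorem are due to Wang (2026), whose proof is the only earlier one known to us. The case of two controls was solved by Wang and Zenios (2022). Wang (2026) already identifies the slopes at which controls switch and the convexity or concavity of the value function. While ordering the trial functions, that paper also observes that their derivatives are translates of one another. Our contribution is to base the entire construction on translation, anchored at the mean slope.

The first-order reduction we use is known. Ata, Harrison and Shepp (2005) write the Bellman equation of an ergodic drift control problem as an autonomous equation for the derivative of the unknown function. They represent the action set by a convex conjugate, following George and Harrison (2001), and obtain a monotone policy. Their boundary conditions prescribe the two end slopes, whereas ours prescribe the integral of the slope. The role of the drift-to-variance ratio in reaching a goal goes back at least to Pestien and Sudderth (1985).

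Convex frontiers of controls appear in Radner and Shepp (1996) and Harrison and Sunar (2015), and Wang adapts the method of the latter. More recently, Miao (2026) uses a convex hull to screen finite action sets with time-dependent characteristics. Strulovici and Szydlowski (2015) prove general smoothness theorems for one-dimensional diffusion control. Our proof invokes none of the results mentioned in this section.

## 3. Model Formulation

There is a set $\mathcal D$ of $N$ controls. Control $i$ has drift $\nu_i>0$, volatility $s_i>0$ and cost rate $c_i>0$. A *policy* is a $\mathcal D$-valued process $A$ that is progressively measurable for a filtration in which $B$ is a Brownian motion. The state evolves by
$$dX(t)=\nu_{A(t)}\,dt+s_{A(t)}\,dB(t),\qquad X(0)=x.$$
Fix boundaries $L<U$ and a reward $R>0$, and let $T$ be the exit time of $X$ from $(L,U)$. The payoff and the value function are
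$$J(x,A)=\mathbb E\Big[R\,\mathbf 1_{\{X(T)=U\}}-\int_0^T c_{A(t)}\,dt\Big],\qquad V(x)=\sup_A J(x,A).$$

## 4. Preliminaries

**Definition 1.** A *$K$-interval policy* consists of thresholds $L=S_0<S_1<\dots<S_K=U$ and controls $i_1,\dots,i_K$ with $i_j\ne i_{j+1}$. It uses control $i_j$ whenever $X(t)\in[S_{j-1},S_j)$.

Such a rule does define a policy. If $b$ and $\sigma$ are bounded Borel functions, and $\sigma$ has locally bounded variation and a positive lower bound, then $dX=b(X)\,dt+\sigma(X)\,dB$ has a unique strong solution. Pathwise uniqueness is due to Nakao (1972), and existence then follows from Karatzas and Shreve (1991, §§5.3 and 5.5). Our policy class thus contains both the interval policies and the right-continuous policies of Wang (2026). Appendix C shows that requiring right-continuity does not change $V$.

**Definition 2.** The *effective drift*, *scaled cost* and *cost-effectiveness* of control $i$ are
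$$a_i=\frac{2\nu_i}{s_i^2},\qquad h_i=\frac{2c_i}{s_i^2},\qquad CE_i=\frac{\nu_i}{c_i}=\frac{a_i}{h_i}.$$

As in Wang (2026), each of these three quantities takes distinct values on distinct controls.

**Control Labels.** Take the lower convex hull of the points $(a_i,h_i)$. Its *vertices* are its endpoints and the points where its slope changes. Label them by consecutive integers $N^-,\dots,N^+$ in order of increasing $a_i$, with label $1$ at the smallest $h_i$. The edge slopes
$$\xi_k=\frac{h_{k+1}-h_k}{a_{k+1}-a_k},\qquad N^-\le k<N^+,$$
are strictly increasing. Put $\xi_{N^--1}=-\infty$ and $\xi_{N^+}=+\infty$.

**Efficient Frontiers.** Let $n$ be the control with the largest $CE_i$. It is a vertex (see §A.1). The type-I frontier, the type-II frontier and the critical boundary are
$$\overline\Phi=\{n,\dots,N^+\},\qquad \underline\Phi=\{N^-,\dots,n\},\qquad B^c=U-R\cdot CE_n.$$

## 5. Fixed Lower Boundary Case

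### 5.1. High-Level: Why There Are Two Frontiers

Dividing the Bellman inequality for control $i$ by $s_i^2/2$ suggests the equation
$$V''=\min_{i\in\mathcal D}\,(h_i-a_iV').$$
As an equation for the slope $V'$, it has a single equilibrium, $1/CE_n$. Every other solution moves toward this value without reaching it, so the minimizing control moves along the hull toward $n$. The two frontiers are the two directions from which $n$ can be approached. The direction is decided by whether the mean slope $R/(U-L)$ lies above or below the equilibrium.

### 5.2. Detailed Statement of the Optimal Policy

**Theorem 1** (Wang 2026, Theorem 1, with Case (3) added). *There is a $K$-interval policy that is optimal from every initial state, where $1\le K\le\max\{N^+-n+1,\ n-N^-+1\}$. It has the following form.*

**Case (1).** *If $L>B^c$, then every $i_j$ lies in $\overline\Phi$ and $i_j=i_1-(j-1)$. In particular, $K\le N^+-n+1$ and $i_1\ge n+K-1$. Moreover,*
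$$a_{i_1}>\dots>a_{i_K},\qquad CE_{i_1}<\dots<CE_{i_K}.$$

**Case (2).** *If $L<B^c$, then every $i_j$ lies in $\underline\Phi$ and $i_j=i_1+(j-1)$. In particular, $K\le n-N^-+1$ and $i_1\le n-K+1$. Moreover,*
$$a_{i_1}<\dots<a_{i_K},\qquad CE_{i_1}<\dots<CE_{i_K}.$$

**Case (3).** *If $L=B^c$, then $K=1$ and $i_1=n$.*

*In every case $V$ is $C^2$ on $[L,U]$, with $V(L)=0$ and $V(U)=R$, and*
$$-c_i+\nu_iV'+\tfrac12s_i^2V''\le0\quad\text{on }[L,U],\text{ for all }i\in\mathcal D,\tag{1}$$
$$-c_{i_j}+\nu_{i_j}V'+\tfrac12s_{i_j}^2V''=0\quad\text{on }[S_{j-1},S_j],\text{ for }1\le j\le K.\tag{2}$$

The proof also locates the policy on its frontier.

**Corollary 1.** *The policy of Theorem 1 uses every vertex $k$ for which $\xi_{k-1}\le R/(U-L)\le\xi_k$.*

## 6. Extension: Free Lower Boundary Case

Now remove the lower boundary and let the entrepreneur quit, with no reward, at any stopping time.

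**Theorem 2** (cf. Wang 2026, Theorem 2). *It is optimal to quit at or below a level $L^*$ and to follow a $K$-interval policy above it, where $K\le n$ and $i_j=j$. Both $a_{i_j}$ and $CE_{i_j}$ increase strictly with $j$. The value function is zero on $(-\infty,L^*]$ and positive on $(L^*,U]$, with $V(U)=R$. It is $C^1$, is $C^2$ away from $L^*$, and satisfies (1) and (2) above $L^*$. Finally,*
$$\frac{1-e^{-a_1CE_nR}}{a_n}\ \le\ B^c-L^*\ \le\ \frac1{a_1}.\tag{3}$$

Inequality (3) takes the place of Wang's asymptotic range for $L^*$. It implies that range for large $R$, provided the remainder written there as $O(e^{-R})$ is read as $O(e^{-a_1CE_nR})$.

## 7. Discussion

The original proof of Theorem 1 uses six lemmas and treats the two regimes separately. The table shows what replaces each part.

| Task | Wang (2026) | Appendix A |
|---|---|---|
| Candidate | Two families of glued exponentials | One solution of one equation |
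| Smoothness | Derivatives matched at each switch | Continuity of the right-hand side |
| Upper boundary condition | Ordering and limits of each family | Two adjacent windows bracket $R$ |
| Inequality (1) | Case comparison with each other control | Definition of a minimum |

The tools used are the existence and uniqueness theorem for Lipschitz differential equations, the intermediate value theorem and Itô's formula. We also write out the verification argument, which the original leaves implicit.

## 8. Conclusion

The structure of the optimal policy follows from the monotonicity of a single trajectory. The argument depends on the absence of discounting and of state-dependent coefficients. With either feature the slope no longer satisfies an autonomous equation, and a different construction would be needed.

---

# Electronic Companion

## Appendix A. Proofs for the Fixed Lower Boundary Case

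We prove Theorem 1 in three steps. Write
$$\ell=U-L,\qquad m=R/\ell,\qquad r=1/CE_n.$$
Since $L-B^c=\ell(m-r)/r$, Cases (1), (2) and (3) are $m>r$, $m<r$ and $m=r$, respectively.

### A.1. Step I: The Best Control at a Given Slope

Define
$$F(q)=\min_{i\in\mathcal D}\,(h_i-a_iq),\qquad q\in\mathbb R.$$
Every point $(a_i,h_i)$ lies on or above the hull, so some vertex attains the minimum. Passing from vertex $k$ to vertex $k+1$ changes $h_i-a_iq$ by $(a_{k+1}-a_k)(\xi_k-q)$. As the $\xi_k$ increase,
$$\text{vertex }k\text{ attains }F(q)\iff \xi_{k-1}\le q\le\xi_k.\tag{4}$$

Next, $h_i-a_iq=a_i(1/CE_i-q)$. Hence $F(q)$ has the sign of $r-q$, and $n$ is the only minimizer at $q=r$. It follows that $n$ is a vertex and, by (4), that
$$\xi_{n-1}<r<\xi_n.\tag{5}$$

### A.2. Step II: Construction of the Candidate $W$

The function $F$ is globally Lipschitz. So the problem
$$p'=F(p),\qquad p(0)=m$$
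has a unique $C^1$ solution on all of $\mathbb R$. The constant $r$ also solves $p'=F(p)$, so by uniqueness $p$ never equals $r$ unless $p\equiv r$. The sign of $F$ now gives, on all of $\mathbb R$,
$$p>r,\ p'<0\ \text{ in Case (1)};\qquad p<r,\ p'>0\ \text{ in Case (2)};\qquad p\equiv r\ \text{ in Case (3)}.\tag{6}$$

In every case $p$ is monotone and $p(0)=m$. Therefore
$$R=m\ell\quad\text{lies between}\quad\int_{-\ell}^{0}p(u)\,du\quad\text{and}\quad\int_0^{\ell}p(u)\,du.$$
By the intermediate value theorem, there is $z\in[-\ell,0]$ with $\int_z^{z+\ell}p(u)\,du=R$. Set
$$W(x)=\int_z^{z+x-L}p(u)\,du.$$
Then $W$ is $C^2$, its derivative $W'$ is a translate of $p$, and
$$W''=F(W'),\qquad W(L)=0,\qquad W(U)=R.\tag{7}$$

### A.3. Step III: Proof of Theorem 1

**The policy.** In Case (3), take $K=1$ and $i_1=n$. In the other cases $W'$ is strictly monotone, so it takes each value $\xi_k$ at most once. Let $S_1<\dots<S_{K-1}$ be the points of $(L,U)$ at which it takes such a value, and put $S_0=L$ and $S_K=U$. On $(S_{j-1},S_j)$ the slope $W'$ stays in a single interval $(\xi_{k-1},\xi_k)$, and we set $i_j=k$. In all three cases, Step I and (7) give
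$$W''=h_{i_j}-a_{i_j}W'\quad\text{on }[S_{j-1},S_j].\tag{8}$$

**Its order.** At each interior threshold, $W'$ crosses from one interval $(\xi_{k-1},\xi_k)$ into an adjacent one. We apply (5) and (6).

- In Case (1), $W'$ decreases and exceeds $\xi_{n-1}$. So $i_{j+1}=i_j-1$, and every $i_j\ge n$.
- In Case (2), $W'$ increases and is below $\xi_n$. So $i_{j+1}=i_j+1$, and every $i_j\le n$.

This proves the claims about the frontiers, $K$, $i_1$ and the effective drifts.

At an interior threshold $S_j$, equation (8) holds for both $i=i_j$ and $i=i_{j+1}$, and it reads $1/CE_i=W'+W''/a_i$. Subtracting gives
$$\frac1{CE_{i_j}}-\frac1{CE_{i_{j+1}}}=W''(S_j)\Big(\frac1{a_{i_j}}-\frac1{a_{i_{j+1}}}\Big).$$
Both factors on the right are negative in Case (1), and both are positive in Case (2). So $CE_{i_j}<CE_{i_{j+1}}$.

**Its optimality.** For each control $i$, put
$$g_i=c_i-\nu_iW'-\tfrac12s_i^2W''=\tfrac12s_i^2\big(h_i-a_iW'-F(W')\big).$$
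Then $g_i\ge0$ by the definition of $F$, and $g_{i_j}=0$ on $[S_{j-1},S_j]$ by (8). Thus $W$ satisfies (1) and (2).

Let $A$ be any policy and let $x\in[L,U]$. With $\nu_{\min}=\min_i\nu_i$, we have
$$U\ge\mathbb E\,X(t\wedge T)\ge x+\nu_{\min}\,\mathbb E(t\wedge T)\quad\text{for all }t,$$
so $\mathbb E\,T\le(U-x)/\nu_{\min}$. Apply Itô's formula to $W(X)$ on $[0,T]$. The stochastic integral has mean zero, because its integrand is bounded and $\mathbb E\,T<\infty$. Since $W(X(T))=R\,\mathbf 1_{\{X(T)=U\}}$, we obtain
$$J(x,A)=W(x)-\mathbb E\int_0^T g_{A(t)}(X(t))\,dt.\tag{9}$$
The integrand is nonnegative for every policy and zero for our interval policy. Hence that policy is optimal and $V=W$. ∎

### A.4. Proof of Corollary 1

In Case (3), inequality (5) forces $k=n$. Otherwise, the mean value theorem gives a point of $(L,U)$ at which $W'=m$. Since $W'$ is continuous and strictly monotone, its range on $(L,U)$ contains a neighborhood of $m$. This neighborhood meets $(\xi_{k-1},\xi_k)$, so control $k$ is used. ∎

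## Appendix B. Proof of Theorem 2

**Construction.** Let $p$ solve $p'=F(p)$ with $p(0)=0$. As in Step II, $p<r$ and $p'>0$. So there is a unique $y>0$ with $\int_0^yp=R$, and $y>R/r$. Put
$$L^*=U-y,\qquad W(x)=\int_0^{(x-L^*)^+}p(u)\,du.$$
This function has the stated signs and smoothness. On $[L^*,U]$ it satisfies (7) with $L=L^*$, and $W'$ is strictly increasing and below $r$. Step III therefore gives an interval policy of the form in Case (2), with payoff $W$. Control $1$ is the only minimizer at slope $0$, so $\xi_0<0<\xi_1$. Hence $i_1=1$, $i_j=j$ and $K\le n$.

**Optimality.** Take any policy and quitting time, and let $\theta$ be the earlier of the quitting time and the hitting time of $U$. As before, $\mathbb E\,\theta\le(U-x)/\nu_{\min}$.

Itô's formula holds for functions with an absolutely continuous derivative (Karatzas and Shreve 1991, §3.7), and $W'$ is bounded and Lipschitz. We have $g_i\ge0$ above $L^*$ and $g_i=c_i>0$ below it. Also $W(X(\theta))\ge R\,\mathbf 1_{\{X(\theta)=U\}}$. The calculation leading to (9) thus bounds the payoff by $W(x)$, and so $V=W$.

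**Location of $L^*$.** By (4) and (5), the slopes of $F$ on $[0,r]$ lie between $-a_n$ and $-a_1$. Since $F(r)=0$,
$$a_1(r-p)\le p'\le a_n(r-p)\quad\text{on }[0,y].\tag{10}$$
Moreover, $\int_0^y(r-p)=ry-R=r(B^c-L^*)$. Integrating (10) gives
$$\frac{p(y)}{r\,a_n}\le B^c-L^*\le\frac{p(y)}{r\,a_1}.$$
The first inequality in (10) also gives $p(y)\ge r(1-e^{-a_1y})$. Together with $p(y)<r$ and $y>R/r$, this proves (3). ∎

## Appendix C. A Supplementary Lemma

An interval policy with $K\ge2$ is not right-continuous in time, because the state recrosses a threshold infinitely often on reaching it. The following lemma, which is not used above, shows that this does not affect the value.

**Lemma 1.** *In Theorem 1, $V(x)$ is also the supremum of $J(x,A)$ over right-continuous policies adapted to $X$.*

*Proof.* Fix $\delta>0$. Follow the optimal interval rule, extended arbitrarily by constants outside $[L,U)$, but update the control only when $X$ has moved by $\delta$ since the last update. Given the past, each waiting time has one of $N$ fixed laws on $(0,\infty)$, so the update times do not accumulate. The resulting policy is right-continuous and adapted to $X$.

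Let $\omega$ be a common modulus of continuity of the functions $g_i$ on $[L,U]$. Before time $T$, the integrand in (9) vanishes at each update, so it never exceeds $\omega(\delta)$. Hence $J(x,A)\ge V(x)-\omega(\delta)\,\ell/\nu_{\min}$. Let $\delta\downarrow0$. ∎
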